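\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}

\title{Sign-SGD Cannot Be Tuned from Its Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Sign-SGD} is attractive for large-scale training because it uses one bit of each gradient coordinate. Its parameter-free versions use more: they compute the stepsize from norms and inner products of full gradients. We ask whether the signs would suffice, and prove that in the worst case they do not help with tuning at all. Consider a convex objective that is $L$-smooth in the $\ell_\infty$-norm and has initial gap $\Delta$, and suppose that the tuned stepsize is known up to a factor $K$. After $T$ sign queries, the optimal dimension-free bound on the $\ell_1$-norm of the gradient is $\Theta(\sqrt{L\Delta}\min\{1,\sqrt{K/T}\})$. A constant stepsize chosen before the first query attains it. The lower bound holds without noise, for randomized methods with arbitrary query points. It extends to every method that is invariant to coordinate-wise rescaling of gradients, including \textsc{Rprop}, \textsc{Lion} and \textsc{Adam} with zero stabilizer. With $b$ additional bits of arbitrary information, the optimal deterministic bound is the same with $K^{2^{-b}}$ in place of $K$. Recovering the tuned rate takes $\log_2\log_2K\pm O(1)$ bits, and a bisection scheme achieves this with only an additive overhead in iterations.
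\end{abstract}

\section{Introduction}

Memory and communication limit the size of the models that can be trained. \textsc{Sign-SGD} \citep{bernstein} saves both by discarding the magnitudes of the gradient coordinates. With exact gradients, its update is
\begin{equation}\label{eq:sign}
x^{t+1}=x^t-\gamma\sign(\nabla f(x^t)).
\end{equation}
The method stores no statistics, and in distributed training its workers send only signs. It is also unaffected if each gradient coordinate is multiplied by its own positive constant. Many popular optimizers share this invariance.

The stepsize $\gamma$ still has to be chosen. \citet{medyakov} automate this choice in two ways. Their method \textsc{ALIAS} estimates the problem constants along the trajectory, and their \textsc{SOS Sign-SGD} searches for a constant stepsize by bisection. They also give a variant of \textsc{ALIAS} that keeps only the signs of the previous gradient and a few scalars. Yet all three methods \emph{read} gradient magnitudes and combine them across coordinates.

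It is natural to ask whether this is necessary. Signs appear to say much about the stepsize, since they persist when it is too small and oscillate when it is too large. Moreover, the tuned stepsize does not change when $f$ is multiplied by a constant, so the overall size of the gradient is irrelevant to it. This leads to our question.
\begin{center}
\emph{Can \textsc{Sign-SGD} be tuned from signs alone? If not, how much more must it see?}
\end{center}

\section{Brief Literature Review and Contributions}

We recall the tuned rate, review what is known about adapting to it, and then list our results.

\subsection{Related work}

$\bullet$ \textbf{Sign-SGD.} Let $f$ be $L$-smooth in the $\ell_\infty$-norm, with $f(x^0)-\min f\leqslant\Delta$. The standard analysis of \eqref{eq:sign} \citep{bernstein,medyakov} gives
\begin{equation}\label{eq:basic}
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|_1\leqslant\frac{\Delta}{\gamma T}+\frac{L\gamma}{2}.
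\end{equation}
We call $r=\sqrt{\Delta/L}$ the \emph{scale} of the problem. The stepsize $\gamma=r/\sqrt T$ yields the \emph{tuned rate} $O(\sqrt{L\Delta/T})$. Lower bounds in this geometry were proved by \citet{gn} and \citet{dg} for convex problems, and by \citet{tao} for stochastic non-convex ones. \emph{These bounds do not measure the cost of an unknown scale.}

\noindent$\bullet$ \textbf{Parameter-free approaches.} \citet{ch22} tune SGD by bisection over stepsizes. \citet{medyakov} transfer this idea to \eqref{eq:sign} and obtain the tuned rate at the cost of a double-logarithmic factor in the number of iterations. \emph{Both tests use gradient norms.} Rules based on sign changes go back to \citet{kesten} and to \textsc{Rprop} \citep{rprop}. Invariance to rescaling of gradients is studied by \citet{orabona}, and \citet{zhuang} relate its coordinate-wise form to the success of \textsc{AdamW}.

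\noindent$\bullet$ \textbf{Limits of adaptivity.} Our formulation follows the price of adaptivity of \citet{ch24}, in which a parameter is known to lie in an interval. That work, \citet{attia} and \citet{khaled} prove that adaptation can be costly. In online learning, \citet{cutkosky} and \citet{mhammedi} exhibit a conflict between unknown gradient size and unknown distance. \emph{These arguments rely on noise or on losses that change over time.} For exact gradients, \citet{yang} show that the cost of finding an initial scale is not bounded when no range is given. We study one fixed function and a known range. With full gradients, the dependence on this range is at most double-logarithmic.

\subsection{Contributions}

Suppose that $r$ is known up to a factor $K$.

\noindent$\bullet$ \textbf{The exact price of using only signs.} Reaching accuracy $\varepsilon\ll\sqrt{L\Delta}$ takes $\Theta(KL\Delta/\varepsilon^2)$ queries. The same holds for the larger class of coordinate-wise scale-invariant methods. Thus no such method is parameter-free in high dimension.

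\noindent$\bullet$ \textbf{The value of each extra bit.} For deterministic methods, every additional bit replaces $K$ by $\sqrt K$. The bounds match up to absolute constants.

\noindent$\bullet$ \textbf{Bisection with constant overhead.} We recover the tuned rate from signs and $\lceil\log_2\log_2K\rceil+1$ comparisons that can be computed along the runs. This count is optimal up to an additive constant, even with randomization. The multiplicative double logarithm of \textsc{SOS Sign-SGD} becomes additive.

\noindent$\bullet$ \textbf{Dimension and quadratics.} Without extra bits, the lower bound holds up to a logarithm already in dimension $32T$. In contrast, signs do suffice in small dimension. For deterministic methods, a polynomial price remains on convex quadratics.

\section{Algorithms and Complexity Analysis}

$\bullet$ \textbf{Notation.} We write $\partial_if$ for a partial derivative, $e_i$ for a basis vector, $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The starting point is the origin. A function is \emph{$L$-smooth} if $\|\nabla f(x)-\nabla f(y)\|_1\leqslant L\|x-y\|_\infty$ for all $x,y$.

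\noindent$\bullet$ \textbf{Assumptions.} The class of objectives is that of \citet{medyakov}.

\begin{assumption}\label{as:f}
The function $f:\R^d\to\R$ is convex and $L$-smooth. It attains its minimum $f^*$, and $f(0)-f^*\leqslant\Delta$.
\end{assumption}

\begin{assumption}\label{as:range}
The scale $r=\sqrt{\Delta/L}$ lies in $[1,K]$.
\end{assumption}

\noindent Any known interval $[s,Ks]$ reduces to this one by a change of units.

\begin{assumption}\label{as:oracle}
A query at $x$ returns $\Lambda\nabla f(x)$, where $\Lambda$ is a fixed unknown diagonal matrix with positive diagonal entries.
\end{assumption}

\noindent This oracle reveals $\sign(\nabla f(x))$. It also reveals ratios of values of the same partial derivative at different points. Hence it can run any method whose behavior is unchanged by coordinate-wise rescaling of gradients. Examples are \textsc{Sign-SGD} with or without momentum, \textsc{Rprop} and \textsc{Lion}, as well as \textsc{AdaGrad} and \textsc{AdamW} with zero stabilizer. Their stepsizes may differ between coordinates and may depend arbitrarily on past signs and iterates.

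\begin{definition}
An \emph{instance} is a tuple $(f,L,\Delta,\Lambda)$ satisfying Assumptions \ref{as:f}--\ref{as:oracle}. A \emph{$(T,b)$-method} knows $d$ and $K$ and makes at most $T$ queries at adaptively chosen points. In addition, at any moments it may ask a total of at most $b$ yes/no questions about the instance. It outputs a nonempty list $X$ of queried points, with error
\[
\Err=\frac1{\sqrt{L\Delta}}\cdot\frac1{|X|}\sum_{x\in X}\|\nabla f(x)\|_1 .
\]
A \emph{sign method} uses only the signs of the responses to its queries.
\end{definition}

\noindent The output may be a single point or a whole trajectory, as in \eqref{eq:basic}. The tuned rate is $\Err=O(1/\sqrt T)$. Returning the origin gives $\Err\leqslant\sqrt2$.

\subsection{Dimension-free setting}

We start with the main result. All proofs are in the appendices.

\begin{theorem}\label{th:lower}
Let $K\geqslant1$, and let $T\geqslant1$ and $0\leqslant b\leqslant T$ be integers. In every sufficiently large dimension, each deterministic $(T,b)$-method has
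\[
\Err\geqslant\frac1{300}\min\Bigl\{1,\sqrt{K^{2^{-b}}/T}\Bigr\}
\]
on some instance. For every integer $m$ with $2^b<m\leqslant2^{b+1}$, each randomized $(T,b)$-method has
\[
\E\Err\geqslant\frac1{300}\Bigl(1-\frac{2^b}{m}\Bigr)\min\Bigl\{1,\sqrt{K^{1/(m-1)}/T}\Bigr\}
\]
on some instance.
\end{theorem}

\begin{theorem}\label{th:upper}
For all $K\geqslant1$, $T\geqslant1$ and $b\geqslant0$, there is a deterministic sign $(T,b)$-method with
\[
\Err\leqslant\frac32\min\Bigl\{1,\sqrt{K^{2^{-b}}/T}\Bigr\}
\]
on every instance. For $b=0$ and $K\leqslant T$, it is \eqref{eq:sign} with the constant stepsize $\gamma=\sqrt{K/T}$.
\end{theorem}

\begin{remark}
Multiplying $f$, $L$ and $\Delta$ by a common constant changes neither $r$ nor $\Err$, and the constant can be absorbed into $\Lambda$. Therefore Theorem \ref{th:lower} remains true if the method is told either $\Delta$ or $L$. It also applies to majority vote, since noise-free workers all send $\sign(\nabla f(x))$.
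\end{remark}

\paragraph{Discussion of the results.} For $b=0$ the optimal error is $\Theta(\min\{1,\sqrt{K/T}\})$, with or without randomization. No rule based on oscillations, distances or per-coordinate curvature improves on a blind guess by more than a constant. For $K\geqslant T$, no such rule improves on the guarantee of the starting point by more than a constant. For general $b$, the deterministic bounds match up to an absolute constant, and the randomized ones up to a factor $O(2^b)$.

The method must choose its own output. If the best queried point were selected for free, grid search would cost only a factor $O(\log K)$. Such a selection is itself information about magnitudes, and $b$ accounts for it.

In the proof, several functions with different scales give identical responses at every point. In particular, they have the same minimizers. Thus a point that suits all of them exists, and the work lies in showing that it cannot be found. A function with a large scale requires one \emph{target} coordinate to move far. Functions with smaller scales penalize large moves of the \emph{guard} coordinates, among which the target is hidden. Until a guard is discovered, it responds exactly as the target does, and each query discovers only a limited part of the guards.

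\subsection{Tuning with few comparisons}

The method of Theorem \ref{th:upper} asks directly about $r$. We now show that quantities observed along the runs suffice to reach the tuned rate.

Algorithm \ref{alg} combines the bisection of \citet{ch22} with the lower estimate of the gap used in \textsc{ALIAS}. The new feature is that early runs are short, and the trial stepsize is shifted to compensate for their length. Evaluating the test requires two scalars and the previous sign vector.

\begin{algorithm}[ht]
\caption{\textsc{Balanced Bisection}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} range $K\geqslant4$, budget $T\geqslant1$
\State $B=\lceil\log_2\log_2K\rceil$,\quad $U=\sqrt T$,\quad $V=K/\sqrt T$
\For{$j=1,\dots,B$}
\State $n=\lceil 2^{j-B-1}T\rceil$,\quad $\gamma=\sqrt{UV/n}$
\State Make $n$ steps of \eqref{eq:sign} from $x^0=0$; let $X=(x^0,\dots,x^{n-1})$
\If{$\sum_{t<n}\langle\nabla f(x^{t+1}),\sign(\nabla f(x^t))\rangle\geqslant\frac12\sum_{t<n}\|\nabla f(x^t)\|_1$} \Comment{one bit}
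\State $U=n\gamma$,\quad $X_{\rm lo}=X$
\Else
\State $V=\gamma$,\quad $X_{\rm hi}=X$
\EndIf
\EndFor
\State If only one of $X_{\rm lo},X_{\rm hi}$ is defined, return it
\State Otherwise return the one with the smaller average of $\|\nabla f\|_1$ \Comment{one bit}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:bisection}
Algorithm \ref{alg} is a sign $(T+2B,\,B+1)$-method. It has $\Err\leqslant16/\sqrt T$ on every instance.
\end{theorem}

\begin{remark}\label{rem:bits}
Let $K\geqslant4$, $C\geqslant1$, $T>(600C)^2$ and $b\leqslant T$. Suppose a randomized $(T,b)$-method has $\E\Err\leqslant C/\sqrt T$ on all instances in all dimensions. Theorem \ref{th:lower} with $m=2^{b+1}$ gives $K^{1/(m-1)}\leqslant(600C)^2$. Hence
\[
b\geqslant\log_2\log_2K-\log_2\log_2(600C)-2 .
\]
\end{remark}

\paragraph{Discussion of the results.} The double logarithm plays two roles in \textsc{SOS Sign-SGD}. It multiplies the number of iterations, and it counts the decisions that depend on magnitudes. Theorem \ref{th:bisection} removes the multiplicative cost. Remark \ref{rem:bits} shows that the number of decisions cannot be reduced by more than an additive constant, whatever tests and update directions are used.

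\subsection{Bounded dimension setting}

The instances behind Theorem \ref{th:lower} have dimension exponential in $T$. At the cost of a logarithm, linear dimension is enough when $b=0$.

\begin{theorem}\label{th:dimension}
If $d\geqslant32T$, each randomized $(T,0)$-method has, on some instance,
\[
\E\Err\geqslant\frac1{700}\min\Biggl\{1,\sqrt{\frac{K}{T\ln(16T)}}\Biggr\}.
\]
\end{theorem}

\noindent Some growth of the dimension is necessary. The next bound follows from the usual analysis of random coordinate descent \citep{nesterov12}, with a line search on signs.

\begin{theorem}\label{th:coordinate}
For every integer $N\geqslant1$, there is a randomized sign method with $b=0$ that makes $O(N\log\log(4KN))$ queries and has $\E\Err\leqslant2d/\sqrt N$ on every instance.
\end{theorem}

\paragraph{Discussion of the results.} In fixed dimension, signs give the tuned rate up to a double logarithm. The obstruction is present once the number of parameters exceeds a constant multiple of the number of iterations, which is the usual regime for large models.

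\subsection{Quadratic setting}

Stepsize heuristics are often justified on quadratic models. For deterministic methods, even this restriction does not give a dimension-free parameter-free guarantee.

\begin{theorem}\label{th:quadratic}
For $d=3\cdot2^T-2$, each deterministic $(T,0)$-method has
\[
\Err\geqslant\tfrac1{10}\min\{1,\sqrt K/T\}
\]
on some instance in which $f$ is a convex quadratic.
\end{theorem}

\section{Conclusion}

Gradient signs give \textsc{Sign-SGD} a good direction, but in the worst case they do not help to choose its stepsize. A parameter-free method has to give up coordinate-wise scale invariance, as \textsc{ALIAS} does. It needs very little further information, namely $\log_2\log_2K\pm O(1)$ bits over the whole computation. We have not determined the exact dependence on the dimension. For large $K$, the number of sign queries needed for a small constant error lies between $\Omega(d)$ and $O(d^2\log\log(Kd))$. The exact rate on quadratics also remains open.

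\appendix

\section{Additional Notation and General Inequalities}

\paragraph{Smoothness.} A convex differentiable function is $L$-smooth if and only if
\begin{equation}\label{eq:smooth}
f(x+v)\leqslant f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|_\infty^2\qquad\text{for all }x,v
\end{equation}
\citep[Theorem 2.1.5]{nesterov}. For a convex $C^2$ function it is therefore enough to check that $v^\top\nabla^2f(x)v\leqslant L$ whenever $\|v\|_\infty\leqslant1$. Taking $v=-\gamma\sign(\nabla f(x))$ in \eqref{eq:smooth} gives \eqref{eq:basic} by summation. Optimizing over $\gamma$ gives
\begin{equation}\label{eq:gradgap}
\|\nabla f(x)\|_1^2\leqslant2L(f(x)-f^*).
\end{equation}
For $p\geqslant2$, the function $\omega(u)=\frac12\|u\|_p^2$ satisfies \citep[Example 5.11]{beck}
\begin{equation}\label{eq:lp}
\omega(u+v)\leqslant\omega(u)+\langle\nabla\omega(u),v\rangle+\tfrac{p-1}2\|v\|_p^2 .
\end{equation}
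Direct differentiation gives $\|\nabla\omega(u)\|_{p/(p-1)}=\|u\|_p$.

\paragraph{Units.} Replacing $f(x)$ by $f(sx)$ replaces $(L,\Delta)$ by $(s^2L,\Delta)$. This divides $r$ by $s$ and preserves $\Err$ at corresponding points. In lower bounds we may thus use any interval of scales $[s,Ks]$ that is fixed in advance.

\paragraph{A smooth positive part.} Let $\psi(u)=\int_0^{u_+}(1-e^{-w})^2\,dw$. This function is convex and $C^2$, and $\psi=\psi'=0$ on $(-\infty,0]$. For $u>0$ we have $\psi''(u)=2e^{-u}-2e^{-2u}$ and $1-\psi'(u)=2e^{-u}-e^{-2u}$. Consequently,
\begin{equation}\label{eq:psi}
0\leqslant\psi'\leqslant1,\qquad\psi''\leqslant1-\psi',\qquad u_+-\tfrac32\leqslant\psi(u)\leqslant u_+,\qquad\psi'(1)>0.39 .
\end{equation}

\section{Lemmas for the Lower Bounds}

\begin{definition}
A \emph{trap} on $\R^n$ consists of a target $i^*\in[n]$ and a convex $5$-smooth function $h\geqslant0$ such that $h$ does not depend on $z_{i^*}$, $h(0)=0$, and $h(z)-\max_{i\neq i^*}z_i$ is bounded below. For a given $D$, a point $z$ \emph{escapes} if
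\[
z_{i^*}>D\qquad\text{and}\qquad\|\nabla h(z)\|_1<0.39 .
\]
A random trap is \emph{$(T,D,\rho)$-hard} if every deterministic procedure that makes $T$ adaptive queries to $\nabla h$ queries an escaping point with probability at most $\rho$.
\end{definition}

We give two hard traps. Both use the idea of \citet{ny} that a maximum reveals only its active pieces. The first uses a nested smoothing whose curvature does not grow with the number of pieces.

\begin{lemma}[Nested trap]\label{lem:nested}
There is a $(T,\,45T,\,32^{-T})$-hard trap with $n=2^{15T}$.
\end{lemma}

\begin{proof}
Put $J=15T$ and $U_0=[n]$. For $j=1,\dots,J$, split $U_{j-1}$ uniformly at random into equal halves $F_j$ and $U_j$. The single element of $U_J$ is $i^*$. Define $y_0=0$ and
\[
y_j(z)=\ln\Bigl(\frac1n\sum_{i\in F_j}e^{z_i}\Bigr)\quad(1\leqslant j\leqslant J),\qquad
h_J=y_J,\qquad h_j=y_j+\psi(h_{j+1}-y_j)\quad(0\leqslant j<J).
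\]
Let $h=h_0=\psi(h_1)$.

\textbf{Step 1: this is a trap.} By \eqref{eq:psi}, the map $(a,c)\mapsto a+\psi(c-a)$ is convex and nondecreasing in both arguments. It lies between $\max\{a,c-\frac32\}$ and $\max\{a,c\}$. Hence all $h_j$ are convex and $C^2$, and
\begin{equation}\label{eq:sandwich}
h_j\leqslant\max_{j\leqslant k\leqslant J}y_k,\qquad h_1\geqslant\max_{1\leqslant k\leqslant J}y_k-\tfrac32(J-1).
\end{equation}
Since $y_k(0)\leqslant0$, the first inequality gives $h(0)=0$. The second shows that $h(z)-\max_{i\neq i^*}z_i$ is bounded below.

Write $\theta_j=\psi'(h_{j+1}-y_j)$. Then $\nabla h_j=(1-\theta_j)\nabla y_j+\theta_j\nabla h_{j+1}$. Thus $\nabla h_j$ is a probability vector for $j\geqslant1$, and
\begin{equation}\label{eq:norm}
\|\nabla h\|_1=\psi'(h_1).
\end{equation}
Differentiate along a direction $v$ with $\|v\|_\infty\leqslant1$. We have $|y_j'|\leqslant1$ and $|h_j'|\leqslant1$. Also $y_j''\leqslant1$, because for $j\geqslant1$ it is the variance of a random variable with values in $[-1,1]$. Using $\psi''\leqslant1-\psi'$,
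\[
h_j''=(1-\theta_j)y_j''+\theta_jh_{j+1}''+\psi''(h_{j+1}-y_j)\,(h_{j+1}'-y_j')^2
\leqslant5(1-\theta_j)+\theta_jh_{j+1}''.
\]
Backward induction gives $h''\leqslant5$.

\textbf{Step 2: it is hard.} We expose the splits in order. When a query $z$ arrives, we expose new splits until one of them, say the $k$-th, satisfies
\begin{equation}\label{eq:success}
\sum_{i\in F_k}e^{z_i}\geqslant\sum_{i\in U_k}e^{z_i}.
\end{equation}
Call this split a success. It gives $y_k(z)\geqslant y_j(z)$ for all $j>k$. If $k<J$, then $h_{k+1}(z)\leqslant y_k(z)$ by \eqref{eq:sandwich}. In all cases, therefore, $h_k(z)=y_k(z)$ and $\nabla h_k(z)=\nabla y_k(z)$. So the response $\nabla h(z)$, and with it the next query, is determined by $F_1,\dots,F_k$.

A success also shows that $z$ does not escape. Indeed, \eqref{eq:success} gives $y_k(z)\geqslant z_{i^*}-J\ln2$. If $z_{i^*}>45T=3J$, then $h_1(z)\geqslant1$ by \eqref{eq:sandwich}, and $\|\nabla h(z)\|_1>0.39$ by \eqref{eq:norm}.

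Given the earlier splits, the current query is fixed and the next split is uniform. By symmetry between its halves, it is a success with conditional probability at least $1/2$. An escape is possible only if the $J$ splits are exhausted before $T$ successes occur. For a binomial variable $Z$ with parameters $(J,\frac12)$, this has probability at most
\[
\Prob(Z<T)\leqslant2^T\,\E\,2^{-Z}=2^T(3/4)^{15T}\leqslant32^{-T}.\qedhere
\]
\end{proof}

The second trap uses local smoothing by an $\ell_p$-norm with $p=\ln n$, in the manner of \citet{gn}.

\begin{lemma}[Small trap]\label{lem:small}
There is a $(T,\,75T\ln(16T),\,\frac14)$-hard trap with $n=16T$.
\end{lemma}

\begin{proof}
Let $p=\ln n\geqslant2$. Let $c_1,\dots,c_n$ be independent exponential variables with mean $n$, and let $i^*$ be uniform on $[n]$ and independent of them. For nonempty $A\subseteq[n]$ put
\[
h_A(z)=\min_{\lambda\geqslant0}\bigl\{\lambda+\omega(u_A(z,\lambda))\bigr\},\qquad
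\mu_A(z)=\max_{i\in A}(z_i-c_i).
\]
Here $u_A(z,\lambda)$ has coordinates $(z_i-c_i-\lambda)_+$ for $i\in A$ and zeros elsewhere.

\textbf{Step 1: properties of $h_A$.} The minimized expression is jointly convex, so $h_A$ is convex. Clearly $h_A\geqslant0$ and $h_A(0)=0$. Fix $z$ and a minimizer $\lambda$. Write $u=u_A(z,\lambda)$ and $g=\nabla\omega(u)\geqslant0$. Coordinate-wise, $u_A(z+v,\lambda)\leqslant|u+v|$. Also $\|v\|_p\leqslant e\|v\|_\infty$. Hence \eqref{eq:lp} gives
\[
h_A(z+v)\leqslant h_A(z)+\langle g,v\rangle+\tfrac12e^2\ln n\,\|v\|_\infty^2 .
\]
By convexity, $\nabla h_A(z)=g$ and $h_A$ is $(e^2\ln n)$-smooth.

The optimality condition for $\lambda$ is $\|g\|_1\leqslant1$, with equality if $\lambda>0$. Therefore
\[
\|u\|_\infty\leqslant\|u\|_p=\|g\|_{p/(p-1)}\leqslant1,\qquad\text{so}\qquad h_A(z)\geqslant\lambda\geqslant\mu_A(z)-1 .
\]
This has two consequences.
\begin{itemize}
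\item[(i)] If $\mu_A(z)>1$, then $\|\nabla h_A(z)\|_1=1$.
\item[(ii)] If $S\subseteq A$ contains every $i\in A$ with $z_i-c_i>\mu_A(z)-1$, then $\nabla h_S(z)=\nabla h_A(z)$. Indeed, $u_S(z,\lambda)=u$, so the same $\lambda$ is optimal for $S$.
\end{itemize}

\textbf{Step 2: few coordinates are discovered.} Run a deterministic procedure against $h_{[n]}$. At a query $z$, let $\mu$ be the largest value of $z_i-c_i$ among the indices not yet exposed, if any remain. Expose $c_i$ for each such index with $z_i-c_i>\mu-1$. By (ii), the exposed values determine the response.

We claim that, given the exposed data, the remaining $c_i$ are independent exponential variables, each conditioned to exceed a known number $a_i\geqslant0$. This holds initially. At a query, condition first on $\mu$ and on the index attaining it. This only raises the other thresholds to $\max\{a_i,z_i-\mu\}$. By memorylessness, each of the other indices is then exposed with probability at most $1-e^{-1/n}\leqslant1/n$. Those that stay hidden remain independent, with thresholds $\max\{a_i,z_i-\mu+1\}$. This proves the claim and shows that each query exposes at most two indices in expectation.

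The final exposed set $S$ is independent of $i^*$. Thus $\Prob(i^*\in S)\leqslant2T/n=1/8$. Also $\Prob(c_{i^*}>3n)=e^{-3}<1/8$. Suppose neither event occurs. By (ii), the run against $\bar h=h_{[n]\setminus\{i^*\}}$ has the same queries and responses as the run against $h_{[n]}$. By (i) with $A=[n]$, every query with $z_{i^*}>3n+1$ has $\|\nabla\bar h(z)\|_1=1$.

Finally, set $h(z)=s\,\bar h(z/s)$ with $s=\frac32\ln n$. This function is $5$-smooth, so $(i^*,h)$ is a trap by Step 1. It remains to note that $s(3n+1)\leqslant75T\ln(16T)$.
\end{proof}

\begin{lemma}[From traps to instances]\label{lem:reduction}
Let $m>2^b$ be an integer and let $D\geqslant1$. Suppose there is a $(T,D,\rho)$-hard trap on $\R^n$ with $2^bm\rho\leqslant\frac12$. Put $\kappa=\min\{D,K^{1/(m-1)}\}$ and let $d\geqslant mn$. Then each deterministic, respectively randomized, $(T,b)$-method has on some instance
\[
\Err\geqslant\frac1{40}\sqrt{\frac\kappa D},\qquad\text{respectively}\qquad
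\E\Err\geqslant\frac1{40}\Bigl(1-\frac{2^b}m\Bigr)\sqrt{\frac\kappa D}.
\]
\end{lemma}

\begin{proof}
Our functions ignore all coordinates beyond the first $mn$, so assume $d=mn$. Define
\[
q(t)=\kappa\,\psi\bigl(1+(D-t)/\kappa\bigr).
\]
This function is convex and nonnegative. It vanishes on $[D+\kappa,\infty)$ and tends to infinity as $t\to-\infty$. By \eqref{eq:psi},
\begin{equation}\label{eq:q}
|q'|\leqslant1,\qquad q''\leqslant1/\kappa,\qquad q(0)\leqslant2D,\qquad|q'(t)|>0.39\ \text{ for }t\leqslant D .
\end{equation}
Draw independent hard traps $(i_l,h^{l})$ for $l\in[m]$. Let $\tau>0$ be small enough in terms of $n,m,D,\kappa$, and in particular let $\tau n\leqslant0.05$. On $\R^n$ define the target part and the guard part
\[
P_l(z)=q(z_{i_l}),\qquad M_l(z)=h^{l}(z)+\tau\sum_{i\neq i_l}q(z_i).
\]
They depend on disjoint sets of variables. Both attain their minima, since $q$ has zeros and $M_l$ is coercive in its variables. If $z$ does not escape the $l$-th trap, then \eqref{eq:q} gives
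\begin{equation}\label{eq:either}
\|\nabla P_l(z)\|_1\geqslant\tfrac13\qquad\text{or}\qquad\|\nabla M_l(z)\|_1\geqslant0.39-\tau n\geqslant\tfrac13 .
\end{equation}
In Steps 1--4 we assume $\kappa\geqslant2$.

\textbf{Step 1: the instances.} Split $x$ into blocks $x_{(1)},\dots,x_{(m)}\in\R^n$ and write $z^l=\kappa^{-l}x_{(l)}$. For $k\in[m]$ define
\[
f_k(x)=\sum_{l=1}^m\kappa^l\bigl[\alpha_{kl}P_l(z^l)+\beta_{kl}M_l(z^l)\bigr],\qquad
\alpha_{kl}=\begin{cases}1,&l=k,\\ \tau,&l\neq k,\end{cases}\qquad
\beta_{kl}=\begin{cases}1,&l>k,\\ \tau,&l\leqslant k.\end{cases}
\]
Each $f_k$ is convex and nonnegative and attains its minimum. Its smoothness constant is at most
\[
\kappa^{-k-1}+5\sum_{l>k}\kappa^{-l}+O(\tau)\leqslant11\kappa^{-k-1}+O(\tau),
\]
and $f_k(0)\leqslant2D\kappa^k+O(\tau)$. The implied constants depend only on $n,m,D,\kappa$. For small $\tau$ we may thus take
\[
L_k=12\kappa^{-k-1},\qquad\Delta_k=3D\kappa^k,\qquad\text{so that}\qquad\sqrt{L_k\Delta_k}=6\sqrt{D/\kappa}.
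\]
The scales $r_k=\frac12\kappa^k\sqrt{D\kappa}$ do not depend on the traps, and $r_m/r_1=\kappa^{m-1}\leqslant K$.

\textbf{Step 2: all instances have the same oracle.} In block $l$, give $\Lambda_k$ the entry $1/\alpha_{kl}$ at the target and the entry $1/(\tau\beta_{kl})$ elsewhere. Then coordinate $i$ in block $l$ of $\Lambda_k\nabla f_k(x)$ equals
\begin{equation}\label{eq:response}
q'(z^l_i)+\tau^{-1}\partial_ih^{l}(z^l).
\end{equation}
This includes $i=i_l$, since $\partial_{i_l}h^l=0$. The response does not depend on $k$, and it depends on the traps only through the vectors $\nabla h^l(z^l)$.

\textbf{Step 3: no query suits two instances.} Fix the random seed of the method. For each $a\in\{0,1\}^b$, run the method with the oracle \eqref{eq:response}, answering its questions by the bits of $a$ whether or not they are true. We stop such a run if the method becomes undefined or exceeds its budget, and we then let it output nothing. The true run on $f_k$ is the run for some string $a(k)$.

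Fix $a$, an index $l$ and all traps except the $l$-th. The blocks $z^l$ of the queries then come from a deterministic procedure with access to $\nabla h^l$. By a union bound, with probability at least $1-2^bm\rho\geqslant\frac12$, no block of any query in any of the $2^b$ runs escapes. Denote this event by $\mathcal E$.

Call $x$ \emph{good for $k$} if $\|\nabla f_k(x)\|_1<\frac13$. Since the parts have disjoint variables,
\[
\|\nabla f_k(x)\|_1\geqslant\|\nabla P_k(z^k)\|_1+\sum_{l>k}\|\nabla M_l(z^l)\|_1 .
\]
On $\mathcal E$, a query that is good for $l$ has $\|\nabla M_l(z^l)\|_1\geqslant\frac13$ by \eqref{eq:either}. It is then not good for any $k<l$. Hence each query is good for at most one index.

\textbf{Step 4: counting.} Let $w_{a,k}$ be the fraction of the output of run $a$ that is good for $k$, or zero if there is no output. On $\mathcal E$ we have $\sum_kw_{a,k}\leqslant1$ for each $a$. The error on $f_k$ is at least
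\[
(1-w_{a(k),k})\cdot\tfrac1{18}\sqrt{\kappa/D}.
\]
For a deterministic method, fix traps in $\mathcal E$. Since $m>2^b$, two indices share the same string. One of them has $w_{a(k),k}\leqslant\frac12$, which proves the first claim.

For a randomized method, on $\mathcal E$ we have $\sum_kw_{a(k),k}\leqslant2^b$. The average error over $k$, the traps and the seed is therefore at least $\frac1{36}(1-2^b/m)\sqrt{\kappa/D}$. Some fixed choice of $k$ and of the traps has at least this expected error.

\textbf{Step 5: the case $\kappa<2$.} Use the single function $f(x)=P_1(x_{(1)})+M_1(x_{(1)})$ with $L=7$ and $\Delta=3D$. For a suitable $\Lambda$, the response is \eqref{eq:response} with $z^1=x_{(1)}$ in the first block, and zero elsewhere. As in Step 3, with probability at least $\frac12$ no query escapes. In that case \eqref{eq:either} gives $\Err\geqslant1/(3\sqrt{21D})\geqslant\frac1{20}\sqrt{\kappa/D}$. Both claims follow.
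\end{proof}

\section{Main Proofs for the Lower Bounds}

\subsection{General convex functions}

\begin{proof}[Proof of Theorem \ref{th:lower}]
For $b\leqslant T$ and $m\leqslant2^{b+1}$ we have $2^bm\,32^{-T}\leqslant2\cdot8^{-T}\leqslant\frac12$. Apply Lemma \ref{lem:reduction} to the trap of Lemma \ref{lem:nested}, with $m=2^b+1$ in the deterministic case. Here $D=45T$, and $40\sqrt{45}<300$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dimension}]
Apply Lemma \ref{lem:reduction} with $b=0$ and $m=2$ to the trap of Lemma \ref{lem:small}. Here $mn=32T$, and $80\sqrt{75}<700$.
\end{proof}

\subsection{Quadratic functions}

We apply the classical tridiagonal chain \citep{nesterov} to hidden averages of coordinates.

\begin{proof}[Proof of Theorem \ref{th:quadratic}]
Put $\kappa=\min\{K,T^2\}$ and $\nu=1/(2\kappa T^2)$. We may assume that the method makes exactly $T$ queries $x^1,\dots,x^T$. Let $W$ be the symmetric $T\times T$ matrix with $y^\top Wy=\sum_{j=1}^T(y_j-y_{j-1})^2$, where $y_0=0$.

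\textbf{Step 1: the adversary.} We maintain a pool of probability vectors with disjoint supports, starting from $e_1,\dots,e_d$. At the query $x^t$, sort the vectors $a$ of the pool by the value $\langle a,x^t\rangle$, and let $\mu_t$ be a median of these values. Pair the lower half with the upper half. Replace each pair by a convex combination whose value is $\mu_t$. Then remove one vector from the pool and call it $a_t$.

After $t$ queries the pool has $3\cdot2^{T-t}-2$ vectors. This number is even for $t<T$, and one vector $a_*$ remains at the end. The vectors $a_1,\dots,a_T,a_*$ have disjoint supports. Later combinations preserve earlier values, so
\[
\langle a_j,x^t\rangle=\langle a_*,x^t\rangle=\mu_t\qquad\text{for all }j\geqslant t .
\]
Write $y(x)=(\langle a_j,x\rangle)_{j\in[T]}$. The vector $y(x^t)$ is known at time $t$, and $[Wy(x^t)]_j=0$ for $j>t$. We can therefore respond in coordinate $i$ with
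\[
\begin{cases}
x_i^t-1+\nu^{-1}[Wy(x^t)]_j,&\text{if $i$ is in the support of $a_j$ for some $j\in[T]$},\\
x_i^t-1,&\text{otherwise},
\end{cases}
\]
without knowing $a_{t+1},\dots,a_T$.

\textbf{Step 2: two consistent instances.} For a vector $a\geqslant0$ with coordinates $[a]_i$, let $Q_a(x)=\frac12\sum_i[a]_i(x_i-1)^2$. Let $R$ be the sum of $\frac12(x_i-1)^2$ over the coordinates outside the supports of $a_1,\dots,a_T,a_*$. Put
\[
M=\tfrac12y^\top Wy+\nu\sum_{j=1}^TQ_{a_j},\qquad f_1=M+\tau(Q_{a_*}+R),\qquad f_2=Q_{a_*}+\tau(M+R).
\]
On the support of $a_j$ we have $\partial_iM=[a_j]_i\bigl([Wy]_j+\nu(x_i-1)\bigr)$. Hence, for both $k$, our responses equal $\Lambda_k\nabla f_k(x^t)$ with a fixed positive diagonal $\Lambda_k$.

The function $M$ is nonnegative and $(4+\nu)T$-smooth, with $M(0)=\nu T/2$. The function $Q_{a_*}$ is nonnegative and $1$-smooth, with $Q_{a_*}(0)=\frac12$. For small $\tau>0$ we may take
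\[
(L_1,\Delta_1)=\bigl(6T,\ 1/(\kappa T)\bigr),\qquad(L_2,\Delta_2)=\bigl(6T^2/\kappa,\ 1\bigr).
\]
The scales are fixed in advance, with $r_2/r_1=\kappa\leqslant K$. Also $\sqrt{L_1\Delta_1}=\sqrt{6/\kappa}$ and $\sqrt{L_2\Delta_2}=T\sqrt{6/\kappa}$.

\textbf{Step 3: the gradients.} Fix $t$, and put $y=y(x^t)$ and $\xi=Wy+\nu(y-\mathbf 1)$. Summing partial derivatives over each support gives
\[
\|\nabla f_1(x^t)\|_1\geqslant\|\xi\|_1,\qquad\|\nabla f_2(x^t)\|_1\geqslant|\mu_t-1|.
\]
We have $0\prec(W+\nu I)^{-1}\preceq W^{-1}=(\min\{j,k\})_{j,k}$. So the diagonal entries of $(W+\nu I)^{-1}$, and hence all its entries, are at most $T$ in absolute value. From $y=(W+\nu I)^{-1}(\xi+\nu\mathbf 1)$ we get
\[
|\mu_t|=|y_T|\leqslant T\|\xi\|_1+\nu T^2\leqslant T\|\xi\|_1+\tfrac12 .
\]
Thus $T\|\nabla f_1(x^t)\|_1+\|\nabla f_2(x^t)\|_1\geqslant\frac12$ at every query. The output is the same on both instances, so the two errors sum to at least $\sqrt\kappa/(2\sqrt6\,T)$. One of them is at least $\sqrt\kappa/(10T)$.
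\end{proof}

\section{Proofs for the Upper Bounds}

\subsection{Constant stepsize}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\kappa=K^{2^{-b}}$. If $\kappa>T$, query and return the origin, which has $\Err\leqslant\sqrt2$ by \eqref{eq:gradgap}. Otherwise use the $b$ questions to find $j\in\{0,\dots,2^b-1\}$ with $r\in[\kappa^j,\kappa^{j+1}]$. Run \eqref{eq:sign} with $\gamma=\kappa^{j+1/2}/\sqrt T$ and return $(x^0,\dots,x^{T-1})$. By \eqref{eq:basic},
\[
\Err\leqslant\frac r{\gamma T}+\frac\gamma{2r}\leqslant\frac32\sqrt{\frac\kappa T}.\qedhere
\]
\end{proof}

\subsection{Balanced bisection}

\begin{proof}[Proof of Theorem \ref{th:bisection}]
Run $j$ visits at most $2^{j-B-1}T+2$ points, so there are at most $T+2B$ queries. There are at most $B+1$ questions. Let $G(X)$ denote the average of $\|\nabla f\|_1$ over $X$, and write $s^t=\sign(\nabla f(x^t))$.

\textbf{Step 1: both outcomes certify the run.} By convexity,
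\[
\gamma\sum_{t<n}\langle\nabla f(x^{t+1}),s^t\rangle\leqslant f(x^0)-f(x^n)\leqslant\Delta .
\]
If the test passes, this gives $G(X)\leqslant2\Delta/(n\gamma)$. By smoothness, $\langle\nabla f(x^{t+1}),s^t\rangle\geqslant\|\nabla f(x^t)\|_1-L\gamma$. If the test fails, this gives $G(X)\leqslant2L\gamma$. Hence, whenever the lists are defined,
\[
G(X_{\rm lo})\leqslant2\Delta/U,\qquad G(X_{\rm hi})\leqslant2LV .
\]

\textbf{Step 2: the ratio $V/U$.} By the choice of $\gamma$, either outcome replaces $V/U$ by $\sqrt{V/(nU)}$. Let $\sigma_j$ be the value of $\log_2(TV/U)$ after run $j$. Then $\sigma_0=\log_2K$ and $\sigma_j\leqslant\frac12(\sigma_{j-1}+B+1-j)$. Therefore
\[
\sigma_B\leqslant2^{-B}\log_2K+\sum_{i\geqslant1}i\,2^{-i}\leqslant3,
\]
so that $V/U\leqslant8/T$ at the end.

\textbf{Step 3: the output.} If both lists are defined, the better one has $G\leqslant2\sqrt{L\Delta V/U}\leqslant6\sqrt{L\Delta/T}$. If every test failed, then $U=\sqrt T$. In this case $V\leqslant8/\sqrt T\leqslant8r/\sqrt T$ and $G(X_{\rm hi})\leqslant16\sqrt{L\Delta/T}$. If every test passed, then $V=K/\sqrt T$. In this case $U\geqslant K\sqrt T/8\geqslant r\sqrt T/8$ and $G(X_{\rm lo})\leqslant16\sqrt{L\Delta/T}$.
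\end{proof}

\subsection{Bounded dimension}

\begin{proof}[Proof of Theorem \ref{th:coordinate}]
Let $\Gamma=\{0\}\cup\{2^j/\sqrt N:0\leqslant j\leqslant\lceil\log_2(K\sqrt{2N})\rceil\}$ and $x^0=0$. At iteration $t$, draw $i\in[d]$ uniformly and query $s=\sign(\partial_if(x^t))$. Find the largest $\gamma\in\Gamma$ with
\[
s\,\partial_if(x^t-\gamma se_i)\geqslant0,
\]
and set $x^{t+1}=x^t-\gamma se_i$. By convexity the left side is nonincreasing in $\gamma$, so binary search takes $O(\log\log(4KN))$ sign queries. Return $(x^0,\dots,x^{N-1})$.

The function $f$ is nonincreasing along the segment from $x^t$ to $x^{t+1}$. Put $a_t=|\partial_if(x^t)|$. By \eqref{eq:gradgap}, $a_t/L\leqslant\sqrt2\,r\leqslant\max\Gamma$. If $a_t/L\geqslant1/\sqrt N$, then $\Gamma$ contains some $\gamma'\in[a_t/(2L),a_t/L]$. By smoothness, $\gamma'$ passes the test, so $\gamma\geqslant\gamma'$ and
\[
f(x^t)-f(x^{t+1})\geqslant a_t\gamma'-\tfrac L2(\gamma')^2\geqslant\frac{3a_t^2}{8L}.
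\]
In all cases, then, $a_t^2\leqslant\frac83L\bigl(f(x^t)-f(x^{t+1})\bigr)+L^2/N$. Since $r\geqslant1$ means $L\leqslant\Delta$, summation gives $\sum_{t<N}a_t^2\leqslant4L\Delta$. By the Cauchy--Schwarz inequality, $\frac1N\sum_{t<N}a_t\leqslant2\sqrt{L\Delta/N}$. The claim follows because $\E[a_t\mid x^t]=\|\nabla f(x^t)\|_1/d$.
\end{proof}

\end{document}
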